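\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mylm}{Lemma}
\newtheorem{myasum}{Assumption}
\newtheorem{mycor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{A Short Proof of Consistency for Learning with Biased Complementary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the guarantee of Yu, Liu, Gong, and Tao that a classifier trained on biased complementary labels converges to the optimal classifier for true labels. The guarantee consists of an identification theorem and an estimation error bound. We prove both, and our proof has three features: (1) Identification follows from one comparison of risks. (2) The error bound follows from one elementary exchange lemma, which replaces the symmetrization lemma, the vector contraction inequality, and Khintchine's inequality together. (3) All constants are retained, and the failure probability falls from $c\delta$ to $\delta$, where $c$ is the number of classes. The only result we import is McDiarmid's inequality. The idea in (1) is known, and the substantive simplification is (2).
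\end{abstract}

\section{Introduction}
A complementary label names one class that is wrong for an observation. Annotators may prefer some wrong classes to others, and Yu et al.\ \cite{yu} described this preference by a transition matrix $\Q$. Their method multiplies the predicted class probabilities by $\Q^\top$ before evaluating an ordinary loss. Their main guarantee has two parts. Theorem~1 of \cite{yu} says that the modified risk has the right minimizer. Corollary~1 of \cite{yu} says how fast empirical risk minimization approaches the minimum.

Nearly all of the work lies in the second part. The usual argument first symmetrizes, which produces the Rademacher complexity of the loss class. It then removes the loss with a contraction inequality. Because the loss depends on $c$ scores at once, the contraction must handle vectors.

We show that the intermediate complexity is unnecessary. Each term of the empirical process can be exchanged directly for a random linear function of the scores. To justify the exchange, we let one random sign choose between two hypotheses, and take these hypotheses to be the maximizers for two independent examples.

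For the identification theorem alone, our gain is small. Its central observation has already been stated in one sentence \cite{zws}. Our proof dispenses with the surrounding machinery but rests on the same observation, and we do not claim a simpler idea there. Our claim is a simpler proof of the complete guarantee.

\section{Related Work}
\paragraph{Learning with complementary labels.} Ishida et al.\ \cite{ishida} treated uniformly chosen complementary labels, and Yu et al.\ \cite{yu} treated biased ones. Lin and Lin \cite{lin} later recast the problem as probability estimation followed by decoding. We keep the model and the method of \cite{yu} and change only the analysis.

\paragraph{Learning with noisy labels.} The same loss modification is called forward correction by Patrini et al.\ \cite{patrini}, whose Theorem~2 proves identification by composing link functions. Proper losses for weak labels were studied earlier by Cid-Sueiro \cite{cid}. The work closest to ours is that of Zhang, Wang, and Scott \cite{zws}. They note that pointwise identification is immediate from strict properness. They also prove a calibration bound, a generalization bound for class-weighted empirical risks, and a Euclidean Lipschitz bound of $\sqrt2$ for the modified cross-entropy loss.

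\paragraph{Rademacher bounds.} The standard framework is that of Bartlett and Mendelson \cite{bm}. Replacing one summand at a time while freezing the others is the method of Meir and Zhang \cite{mz}, which Maurer \cite{maurer} extended to vectors. We borrow this scheme, and Maurer's one-step lemma is the model for our Lemma~\ref{exchange}. Evaluating a data-dependent hypothesis on an independent copy of an example is familiar from symmetrization and from stability analysis \cite{be}. One-step comparisons of a similar shape also occur in online learning \cite{rss}. What we add is a single step that does the work of both symmetrization and contraction.

\section{Problem Setup}
Let $X\in\mathcal X$ be an observation, and let $Y,\bar Y\in[c]=\{1,\dots,c\}$ be its true and complementary labels. The annotation model is
\[
P(\bar Y=j\mid X,Y=i)=Q_{ij},
\]
where $\Q$ is a known row-stochastic matrix. Its diagonal is zero, although we never use this. The \emph{posterior} of a label $T$ is the vector with entries $P(T=i\mid X)$. Write $\vv(X)$ for the posterior of $Y$. By total probability,
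\begin{equation}\label{posterior}
\text{the posterior of }\bar Y\text{ is }\Q^\top\vv(X).
\end{equation}
We write $\Delta^{c-1}$ for the probability simplex and $\e_i$ for its $i$-th vertex. Equality and uniqueness of minimizers are meant almost surely.

\section{Methodology}
In this section, we recall the two risks compared in \cite{yu}.

\subsection{Learning with True Labels}
Let $\mathcal G$ be a class of measurable maps from $\mathcal X$ to an output space, which may be $\Delta^{c-1}$ or $\mathbb R^c$. Each $\g\in\mathcal G$ defines the classifier $\arg\max_i g_i$, with a fixed rule for ties. For a loss $\ell$, put
\[
R(\g)=\E\,\ell(\g(X),Y).
\]
Let $f^*$ denote the classifier given by a minimizer of $R$ over $\mathcal G$.

\subsection{Learning with Complementary Labels}
Multiplication by $\Q^\top$ preserves either output space. The modified risk is
\[
\bar R(\g)=\E\,\ell(\Q^\top\g(X),\bar Y).
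\]
Let $\bar f^*$ denote the classifier given by a minimizer of $\bar R$ over $\mathcal G$.

\section{Identification of the Optimal Classifier}
In this section, we show that the two risks select the same classifier. The hypothesis of \cite{yu} is that minimizing the expected loss recovers the posterior.

\begin{myasum}\label{proper}
The class $\mathcal G$ contains $\vv$. For $T=Y$ and for $T=\bar Y$, the posterior of $T$ is the unique minimizer of $\uu\mapsto\E\,\ell(\uu(X),T)$.
\end{myasum}

Yu et al.\ state this assumption for $Y$ and apply it to $\bar Y$ in the first line of their proof. We have written out both uses, because the theorem is false without the second (Section~\ref{discussion}). We need the minimization property only against competitors in $\mathcal G$ for $Y$, and in $\Q^\top\mathcal G$ for $\bar Y$.

\begin{mythm}[Theorem 1 of \cite{yu}]\label{main}
Under Assumption~\ref{proper}, if $\Q$ is invertible, then $\vv$ is the unique minimizer over $\mathcal G$ of both $R$ and $\bar R$. In particular, $\bar f^*=f^*$.
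\end{mythm}

The proof is in Appendix~\ref{appA}.

\paragraph{Examples of Loss Functions.} The two losses named in \cite{yu} have the required property by the following classical facts. They replace the Lagrange multiplier computation of \cite{yu} and also cover the boundary of the simplex.

\begin{mylm}\label{examples}
Let $T$ have posterior $\p$, and let $\uu:\mathcal X\to\Delta^{c-1}$ be measurable. The difference $\E\,\ell(\uu(X),T)-\E\,\ell(\p(X),T)$ is
\begin{enumerate}
\item at least $\E\|\sqrt{\uu}-\sqrt{\p}\|_2^2$ for the cross-entropy loss $\ell(\uu,i)=-\log u_i$;
\item equal to $\E\|\uu-\p\|_2^2$ for the square-error loss $\ell(\uu,i)=\|\uu-\e_i\|_2^2$.
\end{enumerate}
\end{mylm}

Square roots are taken entrywise. The proof is in Appendix~\ref{appB}.

\section{Convergence Analysis}
In this section, we prove the estimation error bound. As in \cite{yu}, $\g$ is the softmax of a score vector $\h$, and we write $\bar R(\h)$ for $\bar R(\g)$. The vector $\h$ ranges over a class $\mathcal F\subseteq\mathcal H^c$, where $\mathcal H$ is a class of integrable real functions. We use the customary measurability convention that suprema over $\mathcal F$ and $\mathcal H$ can be taken over fixed countable subclasses.

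On an example $z=(x,i)$, the modified cross-entropy loss is
\[
\bar\ell(\h,z)=\log\sum_{k=1}^c e^{h_k(x)}-\log\sum_{k=1}^c Q_{ki}\,e^{h_k(x)}.
\]
Following \cite{yu}, we assume $0\le\bar\ell\le M$. Moving every score by at most $t$ multiplies each sum by a factor in $[e^{-t},e^t]$. Hence
\begin{equation}\label{lip}
\bar\ell(\h',z)-\bar\ell(\h,z)\le 2\|\h'(x)-\h(x)\|_\infty .
\end{equation}

Let $Z_j=(X_j,\bar Y_j)$, $j\in[n]$, be independent examples, not necessarily identically distributed. Let $w_j>0$ be fixed weights such that
\[
\bar R_n(\h)=\sum_{j=1}^n w_j\,\bar\ell(\h,Z_j)
\]
has expectation $\bar R(\h)$ for every $\h$. Let $\h_n$ and $\h^*$ minimize $\bar R_n$ and $\bar R$ over $\mathcal F$, and put $D=\bar R-\bar R_n$. Since $\bar R_n(\h_n)\le\bar R_n(\h^*)$,
\begin{equation}\label{basic}
\bar R(\h_n)-\bar R(\h^*)\le\Phi:=\Big(\sup_{\h\in\mathcal F}D(\h)\Big)-D(\h^*).
\end{equation}
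The fluctuations of $\Phi$ are controlled by McDiarmid's inequality.

\begin{mythm}[\cite{mcd}]\label{mcdiarmid}
Let $\Phi$ be a measurable function of $n$ independent variables that changes by at most $b_j$ when only the $j$-th variable changes. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi\le\E\Phi+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_j b_j^2}.
\]
\end{mythm}

The difficulty is to bound $\E\Phi$ in terms of $\mathcal H$. The next lemma does this one example at a time.

\begin{mylm}[Exchange]\label{exchange}
Let $\h$ range over a finite nonempty subset of $\mathcal F$, and let $A$ be any real function on that subset. Let $Z=(X,\bar Y)$ be a random example, put $\mu(\h)=\E\,\bar\ell(\h,Z)$, and let $\bs$ be uniform on $\{-1,1\}^c$ and independent of $Z$. Then
\[
\E\max_{\h}\big\{A(\h)+\mu(\h)-\bar\ell(\h,Z)\big\}
\le
\E\max_{\h}\big\{A(\h)+4\langle\bs,\h(X)\rangle\big\}.
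\]
\end{mylm}

The proof is in Appendix~\ref{appC}. Applying the lemma $n$ times gives the following bound; see Appendix~\ref{appD}.

\begin{mythm}\label{weighted}
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\bar R(\h_n)-\bar R(\h^*)\le
4c\,\E\sup_{h\in\mathcal H}\sum_{j=1}^n w_j\sigma_jh(X_j)
+M\sqrt{2\log(1/\delta)\textstyle\sum_j w_j^2}.
\]
\end{mythm}

In the convergence analysis of \cite{yu}, the probabilities $\bar\pi_i=P(\bar Y=i)$ are given, and $n_i\ge1$ observations come from $P(X\mid\bar Y=i)$. Equivalently, one conditions on the complementary labels of an i.i.d.\ sample. The empirical risk used there is the $\bar\pi$-weighted sum of the class averages, so $w_j=\bar\pi_i/n_i$ when $\bar Y_j=i$. Write
\[
\mathfrak R_{n_i}(\mathcal H)=\E\sup_{h\in\mathcal H}\frac1{n_i}\sum_{j:\bar Y_j=i}\sigma_jh(X_j).
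\]
The expected supremum in Theorem~\ref{weighted} is then at most $\sum_i\bar\pi_i\mathfrak R_{n_i}(\mathcal H)$. Moreover, $(\sum_jw_j^2)^{1/2}=(\sum_i\bar\pi_i^2/n_i)^{1/2}\le\sum_i\bar\pi_i/\sqrt{n_i}$. This proves the final result.

\begin{mycor}[Corollary 1 of \cite{yu}, with $1-\delta$ in place of $1-c\delta$]\label{final}
In this setting, with probability at least $1-\delta$,
\[
\bar R(\h_n)-\bar R(\h^*)\le
\sum_{i=1}^c\left(4c\,\bar\pi_i\,\mathfrak R_{n_i}(\mathcal H)+2\bar\pi_iM\sqrt{\frac{\log(1/\delta)}{2n_i}}\right).
\]
\end{mycor}

Theorem~\ref{weighted} also covers the plain average of an i.i.d.\ sample. With $w_j=1/n$, the bound is $4c\,\mathfrak R_n(\mathcal H)+2M\sqrt{\log(1/\delta)/(2n)}$, where $\mathfrak R_n$ is computed under the law of $X$.

\medskip\noindent\textbf{Remark 1.} The two parts combine quantitatively. Suppose $\vv\in\mathcal G$, and let $s>0$ be the least singular value of $\Q$. Then $\bar R(\h^*)=\bar R(\vv)$. Let $\g_n$ be the softmax of $\h_n$. Since $|a-b|\le2|\sqrt a-\sqrt b|$ on $[0,1]$, Lemma~\ref{examples} with $T=\bar Y$ gives
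\[
s^2\,\E_X\|\g_n-\vv\|_2^2\le\E_X\|\Q^\top(\g_n-\vv)\|_2^2\le4\big(\bar R(\h_n)-\bar R(\h^*)\big).
\]
Thus the learned class probabilities approach the true ones whenever the error bound tends to zero. A related bound for the classification error appears in \cite{zws}.

\medskip\noindent\textbf{Remark 2.} Theorem~\ref{weighted} uses only the boundedness of the loss and Eq.~\eqref{lip}. It therefore holds for the modified square-error loss too, with $M=2$. Indeed, the derivative of $\|\Q^\top\g-\e_i\|_2^2$ along a direction $\mathbf d$ in score space is the covariance, under the distribution $\g$, of the entries of $\mathbf d$ and of $2\Q(\Q^\top\g-\e_i)$. The latter entries lie in $[-2,2]$, so the covariance is at most $2\|\mathbf d\|_\infty$.

\section{Discussions}\label{discussion}
In this section, we compare our proof with earlier ones and explain the form of Assumption~\ref{proper}.

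\textbf{Comparison with Earlier Proofs.}
Yu et al.\ obtain Corollary~\ref{final} from a Rademacher bound for each class, a union bound, and their Lemma~2. The proof of that lemma replaces a joint supremum over $(h_1,\dots,h_c)$ by $c$ suprema over single scores, although each summand still depends on all the scores. We could not justify this step, and we neither use nor prove that lemma.

The shortest complete route to Corollary~\ref{final} that we can assemble from published results also starts from Eq.~\eqref{basic} and McDiarmid's inequality. It then needs four more ingredients:
\begin{enumerate}
\item the symmetrization lemma \cite{bm};
\item the Euclidean Lipschitz constant $\sqrt2$ of the modified loss \cite{zws};
\item the vector contraction inequality \cite{maurer}, itself a one-step lemma followed by an induction;
\item Khintchine's inequality with its sharp constant $\sqrt2$ \cite{szarek}, which enters the contraction and leads to the factor $2\cdot\sqrt2\cdot\sqrt2=4$.
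\end{enumerate}
Our proof keeps only the pattern of the third item: one step and an induction. The first and fourth items disappear, and the second becomes the observation in Eq.~\eqref{lip}.

\textbf{The Assumption on $\bar Y$.}
Suppose Assumption~\ref{proper} were imposed only for $T=Y$. Let $X=Y$ be uniform on $\{1,2,3\}$, let $\mathcal G$ consist of all simplex-valued maps, and take
\[
\ell(\uu,i)=1-u_i,\qquad
\Q=\begin{bmatrix}0&2/3&1/3\\1&0&0\\0&1&0\end{bmatrix}.
\]
Here $\det\Q=1/3$, and the unique minimizer of $R$ is $\vv(x)=\e_x$. At $x=1$, however, the conditional modified risk is $1-\frac59g_1-\frac23g_3$. Thus $\bar f^*(1)=3$ while $f^*(1)=1$. The use of the assumption for $\bar Y$ in \cite{yu} therefore cannot simply be dropped.

\section{Conclusion}
We have reproved the identification theorem and the estimation error bound of \cite{yu}. Identification is a direct comparison with the true posterior. The error bound follows from McDiarmid's inequality and one exchange lemma, with the original constants and a smaller failure probability.

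\appendix
\section{Proof of Theorem \ref{main}}\label{appA}
\begin{proof}
Let $\g\in\mathcal G$ differ from $\vv$. Since $\Q$ is invertible, $\Q^\top\g$ differs from $\Q^\top\vv$, which is the posterior of $\bar Y$ by Eq.~\eqref{posterior}. Assumption~\ref{proper} now gives both $R(\g)>R(\vv)$ and $\bar R(\g)>\bar R(\vv)$.
\end{proof}

\section{Proof of Lemma \ref{examples}}\label{appB}
\begin{proof}
The first part is the standard comparison of relative entropy with Hellinger distance \cite{tsybakov}. We have $p_T>0$ almost surely, and $\E[-\log p_T]$ is finite because $-t\log t$ is bounded on $[0,1]$. From $-\log t\ge2-2\sqrt t$,
\[
\E\Big[-\log\frac{u_T}{p_T}\Big]\ge2-2\,\E\sqrt{\frac{u_T}{p_T}}
=2-2\,\E\sum_{i=1}^c\sqrt{u_ip_i}=\E\|\sqrt{\uu}-\sqrt{\p}\|_2^2 .
\]
For the second part, expand $\|(\uu-\p)+(\p-\e_T)\|_2^2$. The cross term has mean zero because $\E[\e_T\mid X]=\p$.
\end{proof}

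\section{Proof of Lemma \ref{exchange}}\label{appC}
\begin{proof}
Put $V(x)=\E_{\bs}\max_{\h}\{A(\h)+4\langle\bs,\h(x)\rangle\}$. Fix $z=(x,i)$ and two hypotheses $\h,\h'$. Choose a coordinate $k$ and a sign $\epsilon$ such that
\[
\epsilon\,(h'_k(x)-h_k(x))=\|\h'(x)-\h(x)\|_\infty .
\]
Bound the maximum in $V(x)$ from below by selecting $\h'$ when $\sigma_k=\epsilon$ and $\h$ otherwise. The other coordinates of $\bs$ are independent of this selection and average to zero. With Eq.~\eqref{lip}, we get
\begin{equation}\label{two}
\begin{aligned}
V(x)&\ge\tfrac12\big(A(\h')+4\epsilon h'_k(x)\big)+\tfrac12\big(A(\h)-4\epsilon h_k(x)\big)\\
&\ge\tfrac12A(\h')+\tfrac12A(\h)+\bar\ell(\h',z)-\bar\ell(\h,z).
\end{aligned}
\end{equation}

Let $\h_z$ maximize $A(\h)+\mu(\h)-\bar\ell(\h,z)$, with ties broken in a fixed order, and let $Z'$ be an independent copy of $Z$. The hypothesis $\h_{Z'}$ is independent of $Z$ and has the same law as $\h_Z$. Hence $\E A(\h_{Z'})=\E A(\h_Z)$ and $\E\,\bar\ell(\h_{Z'},Z)=\E\mu(\h_{Z'})=\E\mu(\h_Z)$. Substituting $(z,\h,\h')=(Z,\h_Z,\h_{Z'})$ in Eq.~\eqref{two} and taking expectations yields
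\[
\E V(X)\ge\E\big[A(\h_Z)+\mu(\h_Z)-\bar\ell(\h_Z,Z)\big],
\]
which is the claim.
\end{proof}

\section{Proof of Theorem \ref{weighted}}\label{appD}
\begin{proof}
Put $\mu_j(\h)=\E\,\bar\ell(\h,Z_j)$, so that $D(\h)=\sum_jw_j\big(\mu_j(\h)-\bar\ell(\h,Z_j)\big)$. Let $\bs_1,\dots,\bs_n$ be independent uniform sign vectors, independent of the sample, and first let $\h$ range over a finite subset of $\mathcal F$.

For $j=1,\dots,n$ in turn, replace the $j$-th summand by $4w_j\langle\bs_j,\h(X_j)\rangle$. No replacement decreases the expected maximum. To see this, condition on $(Z_m,\bs_m)$ for all $m\ne j$, and apply Lemma~\ref{exchange} with $A$ equal to the sum of the other $n-1$ summands divided by $w_j$. Therefore
\[
\E\max_{\h}D(\h)\le4\,\E\max_{\h}\sum_{k=1}^c\sum_{j=1}^nw_j\sigma_{jk}h_k(X_j)
\le4c\,\E\sup_{h\in\mathcal H}\sum_{j=1}^nw_j\sigma_jh(X_j).
\]
Monotone convergence extends this bound to the supremum over $\mathcal F$. Since $\E D(\h^*)=0$, it is a bound on $\E\Phi$. Changing $Z_j$ changes $\Phi$ by at most $2Mw_j$, so Theorem~\ref{mcdiarmid} and Eq.~\eqref{basic} give the result.
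\end{proof}

\begin{thebibliography}{99}
\bibitem{bm} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.

\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem{cid} J.~Cid-Sueiro. Proper losses for learning from partial labels. In \emph{NIPS}, 2012.

\bibitem{ishida} T.~Ishida, G.~Niu, W.~Hu, and M.~Sugiyama. Learning from complementary labels. In \emph{NIPS}, 2017. arXiv:1705.07541.

\bibitem{lin} W.-I. Lin and H.-T. Lin. Reduction from complementary-label learning to probability estimates. arXiv:2209.09500, 2022.

\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. arXiv:1605.00251.

\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

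\bibitem{mz} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4:839--860, 2003.

\bibitem{patrini} G.~Patrini, A.~Rozza, A.~K. Menon, R.~Nock, and L.~Qu. Making deep neural networks robust to label noise: A loss correction approach. In \emph{CVPR}, 2017. arXiv:1609.03683.

\bibitem{rss} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NIPS}, 2012.

\bibitem{szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58:197--208, 1976.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{yu} X.~Yu, T.~Liu, M.~Gong, and D.~Tao. Learning with biased complementary labels. In \emph{ECCV}, 2018. arXiv:1711.09535.

\bibitem{zws} J.~Zhang, Y.~Wang, and C.~Scott. Learning from label proportions by learning with label noise. In \emph{NeurIPS}, 2022. arXiv:2203.02496.
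\end{thebibliography}

\end{document}
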